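# Linear Partial Monitoring Is Universal: Query Complexity, Regret Bounds and Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth rate of the minimax regret in a finite linear partial monitoring game is decided by linear algebra. We study the game-dependent factor in front of the rate, which existing general bounds determine only up to a power of the logarithm of the number of actions. The main result is that this factor can encode the randomized query complexity $Q(F)$ of an arbitrary problem $F$. For every Boolean function $F$ on $N$ bits we construct a finite game in dimension $N^{2+o(1)}$ whose minimax regret is $N^{o(1)}\sqrt{N\,Q(F)\,n}$ for all horizons $n\ge N^{4+o(1)}$. The parameter set is the Euclidean unit ball, and each observation is one noisy coordinate. A matching result holds for games with regret $n^{2/3}$. It follows that near-minimax regret can require polynomially many batches in the dimension and, in kernelized games, in the horizon.

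## 1 Introduction

In partial monitoring, a learner collects rewards that it does not see and learns about them from feedback that depends on its actions. In the linear version, rewards and feedback are both linear in an unknown vector $\theta\in\mathbb R^d$. Kirschner, Lattimore and Krause (2020, 2023) showed that the minimax regret of every finite game of this kind is of order $0$, $n^{1/2}$, $n^{2/3}$ or $n$, up to logarithms. They also showed that information-directed sampling attains the right order.

The order in $n$ is only part of the answer. In combinatorial games the number of actions $k$ is exponentially large, and the factor in front of the rate decides whether learning is feasible. In kernelized games the effective dimension grows with $n$, so the same factor decides the exponent.

The available tools include alignment constants, information ratios, decision-estimation coefficients, optimal designs and Gaussian widths. Each evaluates a single experiment, and the resulting upper and lower bounds differ by a power of $\log k$ or of $d$. One might hope that a better quantity of the same kind closes this gap, at least when the noise is Gaussian and the parameter set is a ball.

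We show that the gap contains all of randomized query complexity. To every Boolean function $F$ on $N$ bits, and more generally to every promise problem, we associate two finite games with $\log k=N^{1+o(1)}$. Their minimax regrets are
$$
N^{o(1)}\sqrt{N\,Q(F)\,n}\qquad\text{and}\qquad N^{o(1)}\big(N\,Q(F)\big)^{1/3}n^{2/3}
$$
for all $n$ larger than a polynomial in $N$ (Theorem 10). Query algorithms convert into policies, and policies convert into query algorithms. A general formula for the minimax regret would therefore also be a formula for the randomized query complexity of every function.

The theorem has three concrete consequences.

- There is an explicit family of games with minimax regret $d^{\,0.4384\ldots+o(1)}\sqrt n$. The exponent comes from the complexity of game-tree evaluation.
- A policy with $B$ batches can be forced to lose a factor $(\log k)^{1/2-o(1)}/\sqrt B$ against the minimax regret.
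- For every $0<b<1/4$ there is a kernelized game with minimax regret $n^{1/2+o(1)}$ in which policies with $n^b$ batches suffer regret $n^{5/8-b/2-o(1)}$.

With a finite parameter set, such an embedding would be nearly a tautology. The difficulty is that a policy must handle every vector in the ball, at every scale, including vectors that encode no input. We write inputs in a locally testable code and add actions that are optimal whenever the parameter is far from the code. We then show that the optimal *value* can be estimated at any parameter for little more than the price of evaluating $F$. Taking many copies of the construction makes value estimation the dominant cost. Section 7 discusses earlier work and the origins of these ingredients.

**Notation.** We write $[i]=\{1,\dots,i\}$ and $e_i$ for the standard basis vectors. The letters $c,C$ denote positive absolute constants that may change between occurrences. The distance between two functions on a finite set is the fraction of points at which they differ. Outside Section 6, $o(1)$ tends to zero as $N\to\infty$, uniformly in $F$ and $n$.

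## 2 Linear Partial Monitoring

A game consists of actions $a\in\mathcal A$ with known reward features $\phi_a$ and observation maps $M_a$. In round $t$ the learner chooses $a_t$ and observes $y_t=M_{a_t}\theta+\epsilon_t$. Throughout, observations are scalar, the $\epsilon_t$ are independent standard Gaussians, and $\theta$ ranges over the Euclidean unit ball.

The *gap* of an action $a$ is $\max_b\langle\phi_b-\phi_a,\theta\rangle$. The minimax regret is
$$
\mathfrak R_n^*=\inf_\pi\ \sup_{\|\theta\|_2\le1}\ \mathbb E\Big[\sum_{t=1}^n\max_{b\in\mathcal A}\langle\phi_b-\phi_{a_t},\theta\rangle\Big].
$$
A policy has $B$ *batches* if it splits the rounds into at most $B$ intervals and fixes all actions of an interval at its start. The interval lengths may depend on earlier observations. We write $\mathfrak R^*_{n,B}$ for the minimax regret over such policies, so that $\mathfrak R^*_{n,\infty}=\mathfrak R^*_n$.

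### 2.1 Examples

We need only two kinds of games. Both are specified by a finite set $\mathcal Z$ of *decisions* in the unit ball of $\mathbb R^d$.

**Example 1 (Free Observations).** The actions are pairs $(z,i)\in\mathcal Z\times[d]$, with $\phi_{z,i}=z$ and $M_{z,i}=e_i^\top$. The learner takes a decision and observes a coordinate of its choice. Every reward feature is available with every observation map, so the game is locally observable.

**Example 2 (Paid Observations).** The parameter lies in $\mathbb R^{d+1}$. A decision $z\in\mathcal Z$ has feature $(z,0)$ and observation map $0$. For each $i\in[d+1]$ there is a further action with feature $-e_{d+1}$ and observation map $e_i^\top$. This is a transductive bandit, and it is globally observable.

Classical design arguments locate the regret of the free game in a window of width $\sqrt{\log|\mathcal Z|}$. Define
$$
\rho(\mathcal Z)=\inf_\xi\max_{z,z'\in\mathcal Z}\sum_{i=1}^d\frac{(z_i-z_i')^2}{\xi_i},
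$$
where $\xi$ ranges over positive probability vectors.

**Lemma 1.** *In the free game with $|\mathcal Z|\ge2$, for all sufficiently large $n$,*
$$
c\sqrt{\rho(\mathcal Z)\,n}\le\mathfrak R_n^*\le C\sqrt{\rho(\mathcal Z)\,n\log|\mathcal Z|}.
$$

The standard proof is in Appendix A.1. The lemma serves only as a benchmark.

### 2.2 Query Problems

A *query problem* is a function $F:\{0,1\}^N\to[0,1]$ with $\min F\le1/3$ and $\max F\ge2/3$. For $0\le s_0<s_1\le1$, consider randomized algorithms that read bits of $x$ in at most $B$ rounds and distinguish $F(x)\le s_0$ from $F(x)\ge s_1$ with error probability at most $1/3$. Let $D_B(s_0,s_1)$ be the least worst-case number of bits that such an algorithm reads. Define
$$
Q_B(F)=\max_{s_0<s_1}(s_1-s_0)^2D_B(s_0,s_1),\qquad Q(F)=Q_\infty(F).
$$
Then $1/9\le Q(F)\le Q_B(F)\le N$.

For a Boolean function, $Q(F)$ is the usual bounded-error randomized query complexity. Promise problems are covered too. If a promise problem has complexity $D\ge1$ and $F$ is the acceptance probability of an optimal algorithm, then $D/9\le Q(F)\le CD$, where the upper bound follows by repeating the algorithm.

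## 3 A Game for Every Query Problem

Fix a query problem $F$ and write $Q=Q(F)$ and $Q_B=Q_B(F)$.

### 3.1 The Code

Let $c_0\ge10$ be an integer large enough for Lemma 2 below. Choose $m\ge2$, and set $\ell=\lceil N^{1/m}\rceil$ and $r=2m\ell$. Let $q$ be a prime with $c_0r\le q\le2c_0r$, and put $U=q^m$. Then
$$
q\le8c_0mN^{1/m},\qquad N\le U\le(8c_0m)^mN.
$$
Unless stated otherwise we take $m=\max\{2,\lceil\sqrt{\log N}\rceil\}$, so that $q=N^{o(1)}$ and $U=N^{1+o(1)}$.

We write $\kappa$ for a factor of the form $q^C$, which may change between occurrences. Since $\log U\le q^2$, it absorbs powers of $\log U$.

The *positions* are the $U$ points of $\mathbb F_q^m$. The *code* $\mathcal P$ consists of the polynomials $p:\mathbb F_q^m\to\mathbb F_q$ of total degree at most $r$. By the Schwartz–Zippel lemma, distinct codewords agree on at most a tenth of the positions.

Choose $H\subset\mathbb F_q$ of size $\ell$ and distinct points $u_1,\dots,u_N\in H^m$. The input carried by $p$ is $x(p)\in\{0,1\}^N$, where $x(p)_i=1$ exactly when $p(u_i)=1$. A *random encoding* of $x$ is a uniformly random $p\in\mathcal P$ with $p(u_i)=x_i$ for all $i$.

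We use three properties of the code. For a word $\omega:\mathbb F_q^m\to\mathbb F_q$, let $\delta(\omega)$ be its distance from $\mathcal P$. Let $\delta_{\rm line}(\omega)$ be the expected distance of $t\mapsto\omega(u+tv)$ from the univariate polynomials of degree at most $r$, where $u,v$ are independent and uniform. Restricting the nearest codeword to lines shows that $\delta_{\rm line}\le\delta$. The converse is the low-degree test, which we quote.

**Lemma 2 (Friedl and Sudan, 1995).** *There is an absolute constant $c_0$ such that, for all $m$, $r$ and $q\ge c_0r$, every word satisfies $\delta(\omega)\le c_0\,\delta_{\rm line}(\omega)$.*

**Lemma 3 (Local Correction).** *If $\omega$ is within distance $1/20$ of $p\in\mathcal P$, then any value $p(u)$ can be computed from $\kappa$ values of $\omega$, with error probability at most $1/(100U)$.*

*Proof.* Choose $v$ uniformly and read $\omega(u+tv)$ for all $t\ne0$. Each of these points is uniform. By Markov's inequality, with probability at least $7/8$ the fraction of incorrect values is at most $2/5$. In that case the restriction of $p$ agrees with at least $3/5$ of the values, and any other polynomial of degree at most $r$ agrees with at most $2/5+1/9$ of them. Evaluate the best-fitting polynomial at $t=0$, and take a majority over $C\log U$ repetitions. ∎

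The third property adapts an argument of Aaronson and Wigderson (2009).

**Lemma 4 (Local Simulation).** *Adaptive lookups into a random encoding of $x$ can be simulated exactly by queries to $x$, with no more queries than lookups and no additional rounds.*

*Proof.* Let $\mathcal L$ be the space of polynomials of degree at most $r/2$. It contains Lagrange polynomials $\chi_i$ with $\chi_i(u_j)=\mathbf 1\{i=j\}$. Hence encodings exist, and the evaluations at $u_1,\dots,u_N$ are linearly independent functionals on $\mathcal L$.

For a set $Y$ of positions, let $I(Y)$ be the set of $i$ for which evaluation at $u_i$ lies in the span of the evaluations at $Y$, as functionals on $\mathcal L$. Then $|I(Y)|\le|Y|$, and $I(Y)$ increases with $Y$.

If $i\notin I(Y)$, some $g\in\mathcal L$ vanishes on $Y$ and has $g(u_i)=1$. Adding $\pm g\chi_i\in\mathcal P$ to an encoding flips $x_i$ and preserves both the other input bits and the values on $Y$. So the law of $p|_Y$ depends only on $x|_{I(Y)}$.

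When a round enlarges the set of lookups from $Y$ to $Y'$, query the bits in $I(Y')\setminus I(Y)$ and sample $p|_{Y'}$ conditionally on $p|_Y$. ∎

### 3.2 The Decisions

A *block* is a copy of $\mathbb R^{U\times q}$. Its coordinates are indexed by a position $u$ and a symbol $b\in\mathbb F_q$. Set $\eta=1/(1600c_0)$. A block has two types of decisions.

1. For every bijection $\pi:\mathbb F_q^m\to[U]$ and all signs $\sigma_{u,b}$, there is a decision with
$$z_{u,b}=(1-\eta)\,\sigma_{u,b}\,\frac{2\pi(u)-1}{U^2}.$$
2. For every $p\in\mathcal P$ and all signs $\sigma_u$, there is a decision with
$$z_{u,b}=\big(1-\eta+\eta F(x(p))\big)\,\frac{\sigma_u\mathbf 1\{b=p(u)\}}{U}.$$

All decisions satisfy $\|z\|_1\le q$ and $\|z\|_2^2\le4q/U\le1$.

For a block parameter $\vartheta$, define the mass $\lambda_u=\sum_b|\vartheta_{u,b}|$ of a position, and set
$$
G(\vartheta)=\frac1{U^2}\sum_{u,v}\max\{\lambda_u,\lambda_v\},\qquad V_p(\vartheta)=\frac1U\sum_u|\vartheta_{u,p(u)}|.
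$$
The $j$-th smallest mass is the maximum in $2j-1$ ordered pairs. By the rearrangement inequality, the best reward in the block, which we call its *value*, is
$$
h(\vartheta)=\max\Big\{(1-\eta)G(\vartheta),\ \max_{p\in\mathcal P}\big(1-\eta+\eta F(x(p))\big)V_p(\vartheta)\Big\}.\tag{1}
$$
Since $V_p\le G$,
$$
(1-\eta)G\le h\le G.\tag{2}
$$

Finally, let $\mathbb R^d$ be the direct sum of $U$ blocks, and let $\mathcal Z_F$ be the union of their decision sets. Each decision is supported on a single block. Counting gives
$$
d=qU^2=N^{2+o(1)},\qquad\log|\mathcal Z_F|=\Theta(qU+U\log U)=N^{1+o(1)}.
$$

### 3.3 Estimating the Value of a Block

A *reading* of a coordinate at accuracy $\delta<1$ is the average of $\lceil C\delta^{-2}\log d\rceil$ fresh observations. We choose $C$ so that its error exceeds $\delta$ with probability at most $d^{-10}$. For $\delta\ge1$ the reading is $0$ and uses no observations, which is accurate because $\|\theta\|_2\le1$. In both cases a reading costs at most $\kappa/\delta^2$ observations.

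The coordinates can be arbitrarily large compared with the target accuracy, so plain subsampling does not suffice. We use a multilevel estimator.

**Lemma 5.** *Let $\mu_1,\dots,\mu_M\ge0$ with $M\le U^2$. Suppose that each $\mu_i$ is a known function of at most $2q$ coordinates and is $q$-Lipschitz in the maximum norm. For every $\varepsilon>0$, there is a procedure that makes at most $\kappa/\varepsilon^2$ observations in expectation and returns estimates $\hat\mu_i$ with the following property. With probability at least $0.99$ over the noise, and conditionally on the noise, the $\hat\mu_i$ are independent and*
$$
|\mathbb E\hat\mu_i-\mu_i|\le\varepsilon,\qquad\operatorname{Var}\hat\mu_i\le M\varepsilon^2/q,\qquad\mathbb E|\hat\mu_i|\le\kappa\mu_i.
$$

*Proof.* Let $K=\lceil\log_2U\rceil$. For $0\le j\le K$, compute a plug-in estimate of $\mu_i$ from readings at accuracy $2^j\varepsilon/(2q)$. Subtract $2^{j-1}\varepsilon$, take the positive part, and call the result $l_{ij}$.

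Imagine that all these readings are drawn in advance. With probability at least $0.99$ they are all accurate, and then
$$
\max\{0,\mu_i-2^j\varepsilon\}\le l_{ij}\le\mu_i.
$$
Let $\zeta_{ij}$ be independent Bernoulli variables with means $\pi_j=\min\{1,4^{j+1}Kq/M\}$, and set
$$
\hat\mu_i=l_{iK}+\sum_{j<K}\frac{\zeta_{ij}}{\pi_j}\,(l_{ij}-l_{i,j+1}).
$$
The conditional mean is $l_{i0}$. Each difference is at most $\min\{2^{j+1}\varepsilon,\mu_i\}$ in absolute value. Therefore $\mathbb E|\hat\mu_i|\le(K+1)\mu_i$ and
$$
\operatorname{Var}\hat\mu_i\le\sum_{j<K:\,\pi_j<1}4^{j+1}\varepsilon^2/\pi_j\le M\varepsilon^2/q.
$$
Only readings that enter some $\hat\mu_i$ are actually taken. Level $j<K$ has expected cost at most $M\pi_j\kappa/(4^j\varepsilon^2)$, and the top level costs at most $M\kappa/(4^K\varepsilon^2)$. The total is at most $\kappa/\varepsilon^2$. ∎

**Algorithm 1: Value of a block at accuracy $\varepsilon$.**

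1. Apply Lemma 5 to the $U^2$ numbers $\max\{\lambda_u,\lambda_v\}$, and let $\hat G$ be the average estimate. If $\hat G\le1000\varepsilon$, return $0$.
2. Define a word $\omega$ as follows. Read all $\vartheta_{u,b}$ at accuracy $\hat G/10$, and let $\omega(u)$ be the symbol whose reading is largest in absolute value. Compute each $\omega(u)$ only when it is first needed.
3. Estimate $\delta_{\rm line}(\omega)$ to within $1/(80c_0)$ from a constant number of random lines. If the estimate exceeds $1/(40c_0)$, return $(1-\eta)\hat G$.
4. Let $\hat p$ be the codeword nearest to $\omega$, accessed through Lemma 3. Compute estimates $\hat F$ of $F(x(\hat p))$ and $\hat V$ of $V_{\hat p}$, as described in the next proof. Return $\max\{(1-\eta)\hat G,\ (1-\eta+\eta\hat F)\hat V\}$.

**Lemma 6.** *For all $\|\vartheta\|_2\le1$ and $\varepsilon>0$, with probability at least $3/4$, Algorithm 1 makes at most $\kappa Q/\varepsilon^2$ observations and returns a number within $C\varepsilon$ of $h(\vartheta)$.*

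*Proof.* We discard several events along the way, of total probability less than $1/4$.

By Lemma 5 and Chebyshev's inequality, $|\hat G-G|\le11\varepsilon$ except with probability $0.02$. If the algorithm stops in step 1, its answer is correct by (2). Otherwise $0.98G\le\hat G\le1.02G$.

Except with probability $0.02$, all potential readings in step 2 and the estimate in step 3 are accurate. One value of $\omega$ costs at most $\kappa/G^2$ observations.

*When the code matters, the word is close to it.* Suppose that $h>(1-\eta)G$, and let $p$ attain the maximum in (1). Then $V_p>(1-\eta)G$. With $\bar\lambda$ the average mass and $u,v$ uniform,
$$
G-V_p=\mathbb E_u\big[\lambda_u-|\vartheta_{u,p(u)}|\big]+\tfrac12\mathbb E_{u,v}|\lambda_u-\lambda_v|<\eta G.
$$
Both terms are nonnegative, and Jensen's inequality gives $\mathbb E_u|\lambda_u-\bar\lambda|<2\eta G$. By Markov's inequality, all but a $20\eta$ fraction of positions satisfy
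$$
\lambda_u-|\vartheta_{u,p(u)}|\le G/4\qquad\text{and}\qquad|\lambda_u-\bar\lambda|\le G/8.
$$
Since $\bar\lambda\ge V_p>(1-\eta)G$, such a position has $|\vartheta_{u,p(u)}|\ge0.6G$. Its other entries are at most $G/4$ in absolute value, so $\omega(u)=p(u)$. Thus $\omega$ is within $20\eta=1/(80c_0)$ of $p$. The algorithm passes step 3, and $\hat p=p$.

It follows that an answer returned in step 3 is correct. Conversely, whenever the algorithm passes step 3, Lemma 2 gives $\delta(\omega)\le3/80<1/20$. Then $\hat p$ is unique, and
$$
h=\max\big\{(1-\eta)G,\ (1-\eta+\eta F(x(\hat p)))V_{\hat p}\big\}.\tag{3}
$$
We store each value of $\hat p$ once it has been computed. By Lemma 3, all of them are correct except with probability $0.01$. Each costs at most $\kappa/G^2$ observations.

*Estimating $F$.* Let $\gamma=1/\lceil\hat G/\varepsilon\rceil$. If $\gamma^{-2}\ge N$, read all of $x(\hat p)$.

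Otherwise, for each grid point $j\gamma<1$ there is a test between $F\le j\gamma$ and $F\ge(j+1)\gamma$ that uses at most $Q/\gamma^2$ queries. Unless it errs, its answer certifies either $F>j\gamma$ or $F<(j+1)\gamma$. Bisection, with each test repeated $C\log U$ times, finds $\hat F\in[0,1]$ within $2\gamma$ of $F(x(\hat p))$ except with probability $0.01$.

In either case we use at most $\kappa QG^2/\varepsilon^2$ values of $\hat p$.

*Estimating $V_{\hat p}$.* Apply Lemma 5 afresh to the $qU$ numbers $|\vartheta_{u,b}|$. Define
$$
X=\frac1U\sum_u\hat\mu_{u,\hat p(u)},\qquad S=\frac1U\sum_{u,b}|\hat\mu_{u,b}|.
$$
By the inequalities of Chebyshev and Markov, $|X-V_{\hat p}|\le11\varepsilon$ and $S\le\kappa G$ except with probability $0.03$.

Computing $X$ could require too many values of $\hat p$, so we subsample. If $S=0$, set $\hat V=0$. Otherwise draw $\lceil S^2/\varepsilon^2\rceil$ pairs $(u,b)$ independently with probabilities proportional to $|\hat\mu_{u,b}|$. Let $\hat V$ be the average of
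$$
S\operatorname{sign}(\hat\mu_{u,b})\,\mathbf 1\{b=\hat p(u)\}.
$$
It has mean $X$ and variance at most $\varepsilon^2$, so $|\hat V-V_{\hat p}|\le21\varepsilon$ except with probability $0.01$. This uses at most $\kappa G^2/\varepsilon^2$ values of $\hat p$.

Since $\gamma V_{\hat p}\le\gamma G\le2\varepsilon$, equation (3) shows that the final error is at most $C\varepsilon$. Steps 2 to 4 use at most $\kappa QG^2/\varepsilon^2$ values of $\omega$, at a cost of $\kappa/G^2$ each. By Markov's inequality, the two calls to Lemma 5 cost at most $\kappa/\varepsilon^2$ except with probability $0.02$. ∎

## 4 Regret Bounds

We first determine how many observations are needed to find a good decision. In Sections 4.1 and 4.2, gaps are measured against the best decision in $\mathcal Z_F$.

### 4.1 From Query Algorithms to Policies

**Lemma 7.** *For every $T\ge1$ there is a procedure that makes at most $T$ observations and, for all $\|\theta\|_2\le1$, returns a decision with expected gap at most $\kappa\sqrt{UQ/T}$.*

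*Proof.* It suffices to achieve expected gap $C\varepsilon$ with at most $\kappa UQ/\varepsilon^2$ observations, for every $\varepsilon>0$.

Run Algorithm 1 on each block $C\log d$ times. A run that would exceed the budget in Lemma 6 is stopped and returns $0$. Select the block with the largest median estimate. Read its $qU$ coordinates at accuracy $\varepsilon/q$, and let $\hat z$ be its empirically best decision. Since $\|z\|_1\le q$, there is an absolute constant $C_1$ such that $\hat z$ has gap at most $C_1\varepsilon$ with probability at least $1-d^{-2}$.

It remains to limit the loss when this fails. Form an estimate $\tilde\theta$ with mean squared error at most $qU\varepsilon^2$ in each coordinate, taking $\tilde\theta=0$ if $qU\varepsilon^2\ge1$. This costs at most $2U/\varepsilon^2$ observations. The error $E=\|\tilde\theta-\theta\|_2$ satisfies $\mathbb E[E^2]\le d^2\varepsilon^2$.

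Return $\hat z$ if its gap under $\tilde\theta$ is at most $(C_1+2d^2)\varepsilon$. Otherwise return the best decision under $\tilde\theta$. The true gap of the output never exceeds $(C_1+2d^2)\varepsilon+2E$.

If $\hat z$ has gap at most $C_1\varepsilon$ and $E\le d^2\varepsilon$, then $\hat z$ is returned. The complementary event has probability at most $2d^{-2}$. By Cauchy–Schwarz, it contributes at most $C\varepsilon$ to the expected gap. ∎

### 4.2 From Policies to Query Algorithms

An *encoded block* with input $x$ and amplitude $\beta$ is the random vector
$$
\vartheta_{u,b}=\beta\sigma_u\mathbf 1\{b=p(u)\},
$$
where $p$ is a random encoding of $x$ and the $\sigma_u$ are independent uniform signs. Here $G=V_p=\beta$, and $V_{p'}\le\beta/10$ for $p'\ne p$. By (1),
$$
h(\vartheta)=\beta\big(1-\eta+\eta F(x)\big).\tag{4}
$$

A policy may observe every coordinate a little, so a simulator cannot afford one lookup per observed coordinate. The random signs let it postpone the lookup for a geometric time.

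**Lemma 8.** *Let $\beta>0$, $\gamma=e^{-\beta^2/2}$, and let $\tau\ge1$ satisfy $\mathbb P(\tau>i)=\gamma^i$. One can generate $y_1,y_2,\dots$ sequentially, using fresh standard Gaussians for all $i<\tau$, so that the sequence has the law of $(\beta\sigma+\epsilon_i)_{i\ge1}$, where $\sigma$ is a uniform sign.*

*Proof.* All densities are relative to independent standard Gaussians. The target density of the first $i$ observations is
$$
L_i=\gamma^i\cosh\big(\beta(y_1+\dots+y_i)\big)\ge\gamma^i,\qquad L_0=1.
$$
For $i\ge\tau$, draw $y_i$ with conditional density $(L_i-\gamma^i)/(L_{i-1}-\gamma^i)$. This is nonnegative, and it integrates to one because $(L_i)$ is a martingale under the reference measure.

We claim that the density of $(y_1,\dots,y_i)$ on the event $\{\tau\le i\}$ is $L_i-\gamma^i$. This holds for $i=0$. If it holds for $i-1$, then the density of $(y_1,\dots,y_{i-1})$ on $\{\tau\le i\}$ is
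$$
(L_{i-1}-\gamma^{i-1})+(\gamma^{i-1}-\gamma^i)=L_{i-1}-\gamma^i.
$$
Multiplying by the conditional density proves the claim. The density on $\{\tau>i\}$ is $\gamma^i$, so the total is $L_i$. ∎

**Lemma 9.** *Let $T\ge U^4$ and $B\in\{1,2,\dots,\infty\}$. There is a distribution over pairs $(\theta,J)$, with $\|\theta\|_2^2\le1/3$ and $J\in[U]$, such that:*

1. *every decision outside block $J$ has gap at least $g=\eta\sqrt{UQ_B/(3T)}$;*
2. *every procedure with at most $T$ observations in at most $B$ batches identifies $J$ with probability less than $2/3$.*

*Proof.* Let $s_0<s_1$ attain $Q_B$, and set $D=D_B(s_0,s_1)\ge1$. By the minimax principle (Yao, 1977), there is a distribution on inputs under which every $B$-round algorithm with fewer than $D$ queries errs with probability greater than $1/3$. Both $\{F\le s_0\}$ and $\{F\ge s_1\}$ have positive probability, since constant answers are allowed. Let $\nu_0$ and $\nu_1$ be the two conditional distributions.

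Set $\beta^2=UD/(3T)$ and choose $J$ uniformly. Fill the blocks independently with encoded blocks of amplitude $\beta$. The input of block $J$ is drawn from $\nu_1$, and all other inputs from $\nu_0$. Then $\|\theta\|_2^2=U^2\beta^2\le1/3$, because $D\le N\le U$. The first claim follows from (4).

Suppose that some procedure identifies $J$ with probability at least $2/3$. We turn it into a query algorithm for an unknown input $x$. Choose $J$ uniformly, generate the other blocks from $\nu_0$, and run the procedure with a simulated encoded block for $x$ as block $J$.

To simulate that block, give each coordinate $(u,b)$ an independent clock $\tau$ as in Lemma 8. Answer its first $\tau-1$ observations with standard Gaussians. At its $\tau$-th observation the clock *rings*, and we look up $p(u)$. From then on, use standard Gaussians if $b\ne p(u)$ and the rule of Lemma 8 if $b=p(u)$. This gives exactly the right law.

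The clocks determine all lookups of a batch at the start of that batch. By Lemma 4, the simulation uses at most $B$ rounds of queries to $x$, and no more queries than there are rings. The query algorithm answers "$F\ge s_1$" if the procedure outputs $J$, or as soon as the simulation would need $D$ queries. Otherwise it answers "$F\le s_0$".

If $x\sim\nu_1$, the answer is correct with probability at least $2/3$ by assumption.

If $x\sim\nu_0$, then in the unstopped simulation $J$ is independent of everything the procedure sees. The procedure therefore outputs $J$ with probability at most $1/U\le1/6$, and makes at most $T/U$ observations in block $J$ in expectation. Each observation causes a ring with conditional probability at most $1-e^{-\beta^2/2}\le\beta^2/2$. So the expected number of rings is at most
$$
\frac{\beta^2T}{2U}=\frac D6.
$$
By Markov's inequality, the total error probability is at most $1/3$.

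The algorithm makes fewer than $D$ queries and errs with probability at most $1/3$ under both $\nu_0$ and $\nu_1$. This contradicts the choice of the distribution. ∎

### 4.3 Universality of Finite Action Games

**Theorem 10 (Universality).** *Let $F$ be a query problem and $B\in\{1,2,\dots,\infty\}$. In the free game on $\mathcal Z_F$,*
$$
\mathfrak R_n^*\le q^C\sqrt{U\,Q(F)\,n}\quad\text{for all }n,\qquad\mathfrak R^*_{n,B}\ge c\sqrt{U\,Q_B(F)\,n}\quad\text{for }n\ge U^4.
$$
*In the paid game on $\mathcal Z_F$,*
$$
\mathfrak R_n^*\le q^C\big(UQ(F)\big)^{1/3}n^{2/3}\quad\text{for all }n,\qquad\mathfrak R^*_{n,B}\ge c\big(UQ_B(F)\big)^{1/3}n^{2/3}\quad\text{for }n\ge U^6.
$$

For $B=\infty$ the bounds match up to the factor $q^C=N^{o(1)}$, which depends on neither $F$ nor $n$. Choosing $m$ close to $\log N/\log\log N$ instead makes this factor polylogarithmic in $N$, with $d\le N^{4+o(1)}$.

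*Proof.* All gaps are at most $2$.

*Free game, upper bound.* Use epochs of lengths $1,2,4,\dots$. In each epoch, choose the observations according to Lemma 7 while playing the decision found in the previous epoch. An epoch of length $T$ contributes at most $\kappa\sqrt{UQT}$, and these bounds form a geometric sum.

*Free game, lower bound.* Apply Lemma 9 with $T=n$. Given a policy, output the block of the decision played in a uniformly random round. This differs from $J$ with probability greater than $1/3$, so the Bayesian regret is at least $ng/3$.

*Paid game, upper bound.* Let $T=\lceil(UQ)^{1/3}n^{2/3}\rceil$. The claim is trivial if $2T>n$. Otherwise obtain $\hat z$ from Lemma 7.

It remains to compare $\hat z$ with the observing actions. The reward difference is $\langle v,\theta\rangle$ with $v=(\hat z,1)$. Draw $i$ with probability $|v_i|/\|v\|_1$ and let $y$ be an observation of coordinate $i$. Then $\|v\|_1\operatorname{sign}(v_i)\,y$ is unbiased for $\langle v,\theta\rangle$ and has second moment at most $2(q+1)^2$. Average $T$ such estimates and commit to the action that looks better. The regret is at most $4T+n\kappa\sqrt{UQ/T}$.

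*Paid game, lower bound.* Let $T=\lceil(UQ_B)^{1/3}n^{2/3}\rceil\ge U^4$. Use the distribution of Lemma 9 together with $\theta_{d+1}=1/2$. The parameter lies in the unit ball, and every observing action has gap at least $1/2\ge g$.

Run the policy, stopping if a batch would take it beyond $T$ observations. If it finishes, output the block of the action in a uniformly random round, or any block if that action is not a decision. By Lemma 9, one of the following events has probability at least $1/6$:

- the policy makes more than $T$ observations;
- the action in the random round is not a decision in block $J$.

The Bayesian regret is therefore at least $\min\{T/12,\ ng/6\}$, which is the claimed bound. ∎

To compare with Lemma 1, note that $U\le\rho(\mathcal Z_F)\le16q^2U$. The upper bound uses the uniform design. For the lower bound, apply Cauchy–Schwarz to a pair $z,-z$ in a block of design mass at most $1/U$. In the free game we thus have
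$$
\mathfrak R_n^*=N^{o(1)}\sqrt{\rho(\mathcal Z_F)\,Q(F)\,n}.
$$
Here $Q(F)$ ranges from a constant to $N=(\log|\mathcal Z_F|)^{1-o(1)}$, so these games fill essentially the whole window of Lemma 1. The same lemma shows that the large number of actions is necessary.

Table 1 lists examples. The NAND tree has complexity $\Theta(N^\alpha)$ with $\alpha=\log_2\frac{1+\sqrt{33}}4$ (Saks and Wigderson, 1986; Santha, 1995). For recursive majority we use the bounds of Magniez et al. (2016). Finding the exponent of that family of games is equivalent to finding the query exponent of recursive majority.

| $F$ | $Q(F)$ | $\mathfrak R_n^*/\sqrt n$ in the free game |
|---|---|---|
| A single bit | $1$ | $d^{1/4}$ |
| Binary NAND tree | $N^{0.7537\ldots}$ | $d^{(1+\alpha)/4}=d^{0.4384\ldots}$ |
| Recursive majority of three | between $N^{0.859}$ and $N^{0.887}$ | between $d^{0.464}$ and $d^{0.472}$ |
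| Parity | $N$ | $d^{1/2}$ |

*Table 1: Query complexity up to constants, and minimax regret up to factors $d^{o(1)}$.*

For a given $N$, all these games have the same dimension and the same observation maps. By (2), the convex hulls of their decision sets all lie between $(1-\eta)\mathcal K$ and $\mathcal K$ for a single polytope $\mathcal K$.

Consequently, any quantity that is monotone and homogeneous in this convex hull takes nearly the same value on all of them. The Gaussian width under an optimal design is one such quantity. None of them can approximate the minimax regret within a factor better than $(\log|\mathcal Z|)^{1/2-o(1)}$.

## 5 Limited Adaptivity

The lower bounds of Theorem 10 preserve the number of batches, so round hierarchies for queries carry over to regret.

Let $B\ge1$, let $W\ge8$ be a power of two, and set $L=2B$. The input lists functions $f_1,\dots,f_L:[W]\to[W]$, using $N=LW\log_2W$ bits. Put $v_1=1$ and $v_{i+1}=f_i(v_i)$. The *pointer-chasing* function $F_{B,W}$ equals one exactly when $v_{L+1}$ is even.

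**Lemma 11.** *$Q(F_{B,W})\le2B\log_2W$ and $Q_B(F_{B,W})\ge BW/16$.*

The proof is in Appendix A.2.

**Corollary 12.** *Let $k$ be the number of actions in the free or the paid game for $F_{B,W}$. For all $n\ge U^6$,*
$$
\frac{\mathfrak R^*_{n,B}}{\mathfrak R^*_n}\ge\left(\frac{(\log k)^{1-o(1)}}{B}\right)^{s},
$$
*where $s=1/2$ in the free game and $s=1/3$ in the paid game.*

*Proof.* By Theorem 10 and Lemma 11, the ratio is at least $q^{-C}(W/\log_2W)^s$. Substitute $W=N/(2B\log_2W)$ and $\log k=N^{1+o(1)}$. ∎

In the paid game, two batches suffice for the rate $n^{2/3}$. Yet for every fixed $\delta>0$, there are such games in which $(\log k)^{1-\delta}$ batches still lose a factor polynomial in $d$. So even the exact value of the best $B$-stage experiment does not characterize the minimax regret.

## 6 Kernelized Partial Monitoring

In the kernelized setting, the parameter ranges over the unit ball of a Hilbert space. Factors polynomial in the dimension then become polynomial in the horizon. In this section $o(1)$ refers to $n\to\infty$.

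**Theorem 13.** *For every $b\in(0,1/4)$ there is a game on $\ell_2$, with features of norm at most one and free coordinate observations, such that*
$$
\mathfrak R_n^*\le n^{1/2+o(1)}\qquad\text{and}\qquad\mathfrak R^*_{n,\lfloor n^b\rfloor}\ge n^{5/8-b/2-o(1)}.
$$

*Proof.* For large $j$, let $B_j=\lceil2^{b(j+1)}\rceil$. Let $W_j$ be the largest power of two for which the construction for $F_{B_j,W_j}$ has $U_j^4\le2^j$, and let $\mathcal Z_j$ be its decision set. Since $U=N^{1+o(1)}$,
$$
U_j=2^{j/4+o(j)},\qquad W_j=2^{(1/4-b)j+o(j)}.
$$
Put $w_j=(U_jB_j)^{-1/2}$, and start from an index large enough that $\sum_jw_j^2\le1$. Take the direct sum of the parameter spaces. A decision is a sequence $(w_jz_j)_j$ with $z_j\in\mathcal Z_j$, and in each round the learner observes one coordinate. The regret is the weighted sum of the regrets in the components.

*Upper bound.* Use doubling epochs as in Theorem 10. In an epoch of length $T$, divide the observations equally among the components $j\le10\log_2T$. By Lemmas 7 and 11, each of these components returns a decision with weighted expected gap at most
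$$
w_j\,2^{o(j)}\sqrt{\frac{U_jB_j\log T}{T}}\le T^{-1/2+o(1)}.
$$
The other components contribute at most $\sum_{j>10\log_2T}2w_j=O(1/T)$ per round. Summing over components and epochs gives the claim.

*Lower bound.* Choose $j$ with $2^j\le n<2^{j+1}$, and restrict $\theta$ to component $j$. Then $n\ge U_j^4$ and $n^b\le B_j$. By Theorem 10 and Lemma 11, the regret is at least
$$
c\,w_j\sqrt{U_jB_jW_jn}=c\sqrt{W_jn}=n^{5/8-b/2-o(1)}.\qquad∎
$$

## 7 Related Work

**Classification and complexity measures.** The classification of finite partial monitoring was completed in a line of work that includes Bartók et al. (2014). The linear classification is due to Kirschner et al. (2020, 2023), who build on information-directed sampling (Russo and Van Roy, 2014). Lattimore (2022) shows that an information ratio determines the exponent of $n$ in finite-action games. These results do not determine the dependence on the game.

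The decision-estimation coefficient (Foster et al., 2021) addresses that dependence. For convex model classes, its upper and lower bounds differ by a factor involving the logarithm of the number of decisions or of a covering number (Foster et al., 2022; Chen et al., 2024). Foster et al. (2023) show that measures based on values and pairwise divergences cannot characterize general problems with hidden rewards. Theorem 10 gives an obstruction of a different kind, inside the linear Gaussian model on a ball.

**Experimental design.** Lemma 1 follows the design arguments of Soare et al. (2014) and Fiez et al. (2019). Katz-Samuels et al. (2020) replace the union bound by a Gaussian width.

The closest earlier result is by Maiti et al. (2026). They obtain a polynomial advantage of adaptive over non-adaptive best-arm identification by estimating norms, and we borrow the idea of making value estimation the bottleneck. Related ideas appear in randomized numerical integration (Heinrich, 2024), and value estimation in linear bandits is studied in arXiv:2612.11476. Our result goes beyond a separation between adaptive and non-adaptive sampling: it realizes the complexity of every query problem, and its lower bound holds for every number of batches.

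**Batches.** For linear and kernelized bandits, $O(\log\log n)$ batches suffice for the usual worst-case bounds (Ruan et al., 2021; Li and Scarlett, 2022). Corollary 12 and Theorem 13 concern the minimax regret of an individual partial monitoring game.

**Techniques.** Canonne and Gur (2018) use locally testable and decodable codes to transfer round hierarchies from decision trees to property testing. We follow that idea, but must also estimate a support function to arbitrary additive accuracy from Gaussian observations.

Lemma 5 combines multilevel Monte Carlo (Giles, 2008) with precision sampling (Andoni et al., 2011). The planting argument in Lemma 9 follows the composition argument of Göös et al. (2018). Ben-David and Blais (2020) study queries to noisy oracles, which can be much cheaper than exact queries; Lemma 8 rules this out for our encoding. Pointer chasing is the classical source of round hierarchies (Nisan and Wigderson, 1993).

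## 8 Conclusion

The rate of a finite linear partial monitoring game has a simple classification, but the factor in front of it is as complicated as randomized query complexity. This holds for Gaussian noise, coordinate observations and the Euclidean ball.

Our games are constructed for this purpose, and the result does not exclude sharp formulas for special families of action sets. The proof also uses the freedom to choose observations separately from rewards. We have not shown that the same universality holds under bandit feedback, where $M_a=\phi_a^\top$.

## Appendix A. Additional Proofs

### A.1 Proof of Lemma 1

Write $\rho=\rho(\mathcal Z)$.

*Upper bound.* Use doubling epochs. Observe according to a fixed design of value at most $2\rho$, and play the empirically best decision of the previous epoch. After a sufficiently long epoch of length $T$, every estimated reward difference has Gaussian error with variance at most $4\rho/T$. The expected gap is then at most $C\sqrt{\rho\log|\mathcal Z|/T}$. Sum over epochs.

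*Lower bound.* Let $\xi^0$ be the expected observation frequencies of a policy under $\theta=0$, and let $\xi$ be the average of $\xi^0$ and the uniform distribution. Choose $z,z'$ with $\rho'=\sum_i(z_i-z_i')^2/\xi_i\ge\rho$, and set
$$
v_i=\frac{z_i-z_i'}{4\xi_i\sqrt{n\rho'}}.
$$
Then $\|v\|_2^2\le d/(8n)$. The relative entropy from the law under $0$ to the law under $\pm v$ is at most $n\sum_i\xi_iv_i^2=1/16$.

The gaps of any decision under $v$ and $-v$ sum to at least $\langle z-z',v\rangle=\sqrt{\rho'/n}/4$. So for one of the two signs, the decision in a uniformly random round has gap at least $\sqrt{\rho/n}/8$ with probability at least $1/2$ under $\theta=0$. By Pinsker's inequality, this probability is at least $1/4$ under the corresponding parameter. ∎

### A.2 Proof of Lemma 11

Following the pointers gives the upper bound.

For the lower bound, let the $f_i$ be independent uniform permutations. Consider a deterministic $B$-round algorithm with $T\le LW/32$ queries, and help it in two ways. Each query returns a whole value $f_i(v)$. Once more than $W/8$ values of a layer $f_i$ are known, the entire layer is revealed. At most $8T/W\le L/4$ layers are revealed in this way.

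Within each round, answer the queries one at a time in decreasing order of layer. Call the values $f_i(v_i)$ *path values*, and call the first layer $j$ with unknown path value the *frontier*. At most $W/8$ values of $f_j$ are known. Conditionally on the current knowledge and on all other layers, each $v_i$ with $i>j$ is therefore uniform on a set of at least $7W/8$ points.

Queries at the frontier discover at most one path value per round. Indeed, after such a discovery, all remaining queries of the round lie below the new frontier. Each query beyond the frontier discovers a path value with conditional probability at most $8/(7W)$, so these queries discover at most $L/28$ path values in expectation.

To know all $L$ path values, the algorithm needs at least $L-B-L/4=L/4$ discoveries beyond the frontier. By Markov's inequality this has probability at most $1/7$. Otherwise a frontier remains, and the algorithm guesses the parity of $v_{L+1}$ with probability at most $4/7$. Its success probability is at most
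$$
\frac17+\frac67\cdot\frac47<\frac23.
$$
Averaging gives the same bound for randomized algorithms. Hence $Q_B(F_{B,W})>LW/32=BW/16$. ∎
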